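\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{A short proof that the information bottleneck learns the slowest mode first}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A heavily compressed description of a dynamical system is most predictive when it tracks the slowest variable. Schmitt et al.\ expressed this as a theorem: just above the first information bottleneck transition, the optimal encoder depends on the state through the slowest eigenfunction of the transfer operator, up to corrections set by the spectral gap. Their proof diagonalizes a truncated Hessian and expands the loss to fourth order. Here we obtain the result by multiplying three norm bounds. The same estimate gives the coefficient of the leading correction. For bounded transition densities, it also covers discontinuous transitions, which an expansion around the trivial encoder cannot reach. Three examples show where the original, informal statement has to be qualified.
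\end{abstract}

\maketitle

\section{Introduction}

A molecule that hops between two conformations forgets the vibrations of its bonds long before it forgets its conformation. An observer who may store only a fraction of a bit, and who wants to predict the future, should therefore spend it on the conformation. The main theorem of Schmitt, Koch-Janusz, Fruchart, Seara, Rust and Vitelli~\cite{schmitt} states that the information bottleneck (IB)~\cite{tishby} makes this choice. The first feature it learns about a Markov process is the slowest eigenfunction $\phi_1$ of the transfer operator.

The onset of learning is usually studied by perturbing the trivial encoder, through the Hessian of the loss~\cite{gedeon,wu} or the linearized IB equations~\cite{piran}. Reference~\cite{schmitt} takes the first route. It computes the Hessian in spectral coordinates, factorizes it, diagonalizes a $2\times2$ truncation, and expands the loss to fourth order to pass beyond the instability. However, the optimal encoder can become nontrivial before any instability occurs, through a rare letter whose posterior is far from the steady state~\cite{agkn,ns}. Closest in spirit to our argument is the work of Gordon et al.~\cite{gordon}, who insert the leading mode of an equilibrium transfer matrix into the IB equations and obtain the encoder and the threshold at leading order.

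In this note we (i) prove the theorem by a direct estimate on the IB equations, with errors measured relative to the learned signal, (ii) include discontinuous transitions, and (iii) identify the qualifications that the statement needs.

The key point is a count of three factors. An optimal encoder reproduces itself after a round trip from the present to the future and back (Sec.~\ref{sec:setup}). At lag $t$, the outward leg damps the signal by $e^{\lambda_1t}$. The return leg damps everything except $\phi_1$ by $e^{\lambda_2t}$. The gain of the loop is the trade-off parameter $\beta$, which is at most $e^{-2\lambda_1t}$ at the first transition. The product $e^{-(\lambda_1-\lambda_2)t}$ bounds the share of the encoder that is not $\phi_1$.

Section~\ref{sec:main} contains the theorem and its complete proof. Read literally, the wording of Ref.~\cite{schmitt} is false in three respects. We list them after the theorem and give counterexamples in Appendix~\ref{app:limits}, which the proof does not use.

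\section{Compression as a round trip}
\label{sec:setup}

\subsection{The dynamics singles out one mode}

Let $X$ and $Y$ be the states of a stationary Markov process at two times separated by a lag $t$ (called $\Delta t$ in Ref.~\cite{schmitt}). Averages $\av{\cdot}$, norms $\nm{\cdot}$ and adjoints refer to $L^2(\rho_0)$, where $\rho_0$ is the steady state. Set
\[
Pu(x)=\mathbb{E}[u(Y)\mid X=x],\qquad Ku=Pu-\av{u}.
\]
The adjoint $P^*u(y)=\mathbb{E}[u(X)\mid Y=y]$ is the transfer operator, acting on densities relative to $\rho_0$. Equilibrium (detailed balance) means $P=P^*$.

Reference~\cite{schmitt} assumes a discrete spectrum with no essential part. We take this to mean that $P=P_t$ is a strongly continuous semigroup, compact for $t>0$. The eigenvalues of its generator, counted with algebraic multiplicity, are assumed to satisfy
\begin{equation}
0=\lambda_0>\operatorname{Re}\lambda_1>\operatorname{Re}\lambda_2>\operatorname{Re}\lambda_3\geq\cdots.
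\label{eq:order}
\end{equation}
Nonreal eigenvalues come in conjugate pairs, so $\lambda_1$ and $\lambda_2$ are real. For $n\le2$, let $\phi_n$ and $\psi_n=\rho_n/\rho_0$ be real eigenfunctions of $P$ and $P^*$, with $\av{\phi_n\psi_n}=1$ and $\phi_0=\psi_0=1$. We abbreviate
\[
\Lambda=e^{\lambda_1t},\qquad \Gamma=\lambda_1-\lambda_2,\qquad \eps=e^{-\Gamma t}.
\]
The spectral expansion of a compact semigroup~\cite[Sec.~V.3]{engel} states that $P-\sum_{n\le2}e^{\lambda_nt}\phi_n\av{\psi_n\,\cdot\,}$ has norm $O(e^{\gamma t})$ for each $\gamma>\operatorname{Re}\lambda_3$. In particular,
\begin{equation}
Ku=\Lambda\av{\psi_1u}\,\phi_1+Ru,\qquad \nm{R}=O(\Lambda\eps).
\label{eq:split}
\end{equation}
Constants in $O(\cdot)$ may depend on the process, but not on $t$, $\beta$ or the encoder.

\subsection{Log-odds remove the normalization}

An encoder $p(h|x)$ maps $X$ to a letter $H$ of a fixed finite alphabet with at least two letters. Its loss is $\LL=I(X;H)-\beta I(Y;H)$. Trivial encoders have zero loss, and the first transition $\beta_1$ is the infimum of the $\beta$ at which some encoder has negative loss.

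Let $p^*$ be any minimizer at $\beta>\beta_1$. Discard its unused letters and call one of the others $0$. Given $H=h$, the present and the future have densities
\[
r_h=p^*(h|\cdot)/p^*(h),\qquad s_h=P^*r_h
\]
relative to $\rho_0$. We compare each letter with the letter $0$ through
\[
d_h=r_h-r_0,\qquad a_h=\log(r_h/r_0),\qquad b_h=\log(s_h/s_0).
\]
Then $\av{d_h}=0$ and $s_h-s_0=K^*d_h$, which is the outward leg of the round trip. The return leg is the IB self-consistency equation~\cite{tishby}, which in these variables reads $a_h=\beta Pb_h$ (Appendix~\ref{app:ib}).

Define the coefficients $f_n(h)=\av{\psi_nb_h}$ and the amplitudes $F_n(h)=\beta e^{\lambda_nt}f_n(h)$. The $f_n$ are those of Ref.~\cite{schmitt}, up to shifts that do not depend on $h$ and leave the encoder unchanged. By Eq.~\eqref{eq:split}, the centered log-odds $g_h=a_h-\av{a_h}$ satisfy
\begin{equation}
g_h=\beta Kb_h=F_1(h)\,\phi_1+E_h,\qquad E_h=\beta Rb_h.
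\label{eq:loop}
\end{equation}
With $\mathcal{N}=1/r_0$, this is the identity
\begin{equation}
p^*(h|x)=\frac{p^*(h)\,e^{F_0(h)}}{\mathcal{N}(x)}\exp\!\Big[\beta e^{\lambda_1t}\phi_1(x)f_1(h)+E_h(x)\Big].
\label{eq:encoder}
\end{equation}
Reference~\cite{schmitt} absorbs $e^{F_0(h)}$ into the prefactor. Its theorem is the assertion that $E_h$ is negligible. For families indexed by letters we write $\nm{E}=\max_h\nm{E_h}$, $|F_1|=\max_h|F_1(h)|$, and so on.

\subsection{Either continuity or bounded densities suffices}

We treat two situations.
\begin{itemize}
\item[(C)] \emph{Continuous transition.} As $\beta\downarrow\beta_1$, we have $\nm{b}\to0$, while the probabilities of the letters in use stay bounded away from zero.
\item[(B)] \emph{Bounded density.} At some lag $\tau>0$, the ratio $p_\tau(y|x)/\rho_0(y)$ is bounded.
\end{itemize}
Situation (C) is the setting of Ref.~\cite{schmitt}, whose detailed statement (SI Sec.~S4.1) takes $f_n(h)\to0$ and whose proof expands around a trivial encoder with positive letter probabilities. Situation (B) assumes nothing about the encoder and includes every finite chain. The symbol $o(\cdot)$ will refer to $\beta\downarrow\beta_1$ at fixed $t$.

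\section{The optimal encoder in terms of the slowest mode}
\label{sec:main}

\textbf{Theorem} -- \textit{Assume Eq.~\eqref{eq:order}, and let $\kappa=\av{\psi_1\psi_2}/\av{\psi_1^2}$.}
\begin{enumerate}
\item[(i)] \textit{Let $t$ be sufficiently large, and suppose that (C) or (B) holds. For $\beta>\beta_1$ close enough to $\beta_1$, the optimal encoder has the form~\eqref{eq:encoder} with $|F_1|>0$ and}
\begin{equation}
\nm{E}=O(\eps)\,|F_1|,\qquad F_2(h)=\kappa\,\eps\,F_1(h)+O(\eps\delta)\,|F_1|.
\label{eq:result}
\end{equation}
\textit{Here $\delta=\eps$ under (C), so that the last error is $O(e^{-2\Gamma t})|F_1|$, and $\delta=\eps+\Lambda$ under (B).}
\item[(ii)] \textit{In equilibrium and under (C), the one-mode form is exact at onset for every $t>0$, in the sense that $\nm{E}=o(|F_1|)$.}
\item[(iii)] \textit{Without assuming (C) or (B), any direction $g=F_1\phi_1+E$ along which the trivial encoder first becomes linearly unstable obeys Eq.~\eqref{eq:result} with $\delta=\eps$ for large $t$. In equilibrium it is exactly proportional to $\phi_1$ for every $t>0$.}
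\end{enumerate}

Case (C) and part (iii) give the theorem of Ref.~\cite{schmitt} in the setting where it was derived, and case (B) extends it. Our statement departs from the printed wording in three ways, each forced by an example in Appendix~\ref{app:limits}. First, the factor $e^{-\Gamma t}$ relates the amplitudes $F_n$ that multiply the eigenfunctions in the exponent, and not the bare $f_n$. Second, exactness in equilibrium can fail at a discontinuous transition. Third, with neither (C) nor (B), the optimal encoder can ignore $\phi_1$ altogether.

\medskip
\textbf{Proof} -- \emph{Step 1: the gain is at most $\Lambda^{-2}$.} This is the known bound on the threshold by the maximal correlation~\cite{agkn,wu}. For bounded $u$ with $\av{u}=0$, the encoder $p(\pm|x)=(1\pm\eta u(x))/2$ has loss
\begin{equation}
\tfrac12\eta^2\big(\nm{u}^2-\beta\nm{K^*u}^2\big)
\label{eq:test}
\end{equation}
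up to terms of order $\eta^4$. Bounded functions are dense and $K\phi_1=\Lambda\phi_1$, so
\begin{equation}
\beta_1\le\nm{K}^{-2}\le\Lambda^{-2}.
\label{eq:gain}
\end{equation}
From now on we take $\beta\le2\Lambda^{-2}$.

\medskip
\emph{Step 2: logarithms act like differences.} We claim that
\begin{equation}
\nm{d}=O(\nm{g}),\qquad \nm{b-K^*d}=O(\Lambda\delta\nm{d}).
\label{eq:logs}
\end{equation}
Let $\alpha(x)=\max_h|a_h(x)|$. Since $\sum_hp^*(h)r_h=1$, the number $1$ lies between the smallest and the largest $r_h(x)$. Hence $|\log r_h|\le2\alpha$.

Assume (C), and let $J(z)=z-1-\log z\ge0$. The $r_h\le1/p^*(h)$ are bounded by some $M\geq1$ as $\beta\downarrow\beta_1$, so $J(r_h)\le4M\alpha\min(1,\alpha)$. The functions $a_h/\nm{b}=\beta Pb_h/\nm{b}$ stay in a compact subset of $L^2$, so $\alpha^2/\nm{b}^2$ is uniformly integrable. As $\alpha\to0$ in $L^2$, it follows that $\nm{J(r)}=o(\nm{b})$. Jensen's inequality $J(s_h)\le P^*J(r_h)$ gives the same bound for $\nm{J(s)}$. Now
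\[
a_h-d_h=J(r_0)-J(r_h),\qquad b_h-K^*d_h=J(s_0)-J(s_h).
\]
The second identity shows that eventually $\nm{b}\le2\nm{d}$. Centering the first, we obtain
\begin{equation}
\nm{g-d}+\nm{b-K^*d}=o(\nm{d}),
\label{eq:linear}
\end{equation}
which implies Eq.~\eqref{eq:logs} for $\beta$ close enough to $\beta_1$.

Assume instead (B). Then $P_\tau$ is bounded from $L^1$ to $L^\infty$. The standard factorization $K_t=P_\tau K_{t-2\tau}P_\tau$ shows that $K$ and $K^*$ map $L^1$ to $L^\infty$ with norm $O(\Lambda)$. Thus $s_h=1+K^*r_h=1+O(\Lambda)$ uniformly. The mean value theorem gives $b_h=(1+O(\Lambda))K^*d_h$ pointwise, which proves the second claim. Moreover $g_h=\beta Kb_h=O(\beta\Lambda^2)=O(1)$ uniformly. Since $\av{r_h}=\av{r_0}$, the function $a_h$ cannot keep a strict sign, so $|a_h|\le2\sup|g_h|$. Therefore $\alpha$ and all the $r_h$ are $O(1)$. The mean value theorem now gives $d_h^2\le O(1)\,d_ha_h$, and $\av{d_ha_h}=\av{d_hg_h}\le\nm{d_h}\nm{g_h}$ proves the first claim.

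\medskip
\emph{Step 3: multiply the three factors.} By Eqs.~\eqref{eq:split} and~\eqref{eq:logs}, we have in $L^2$
\begin{equation}
b_h=\Lambda\av{\phi_1d_h}\,\psi_1+O(\Lambda\delta\nm{d}).
\label{eq:decoder}
\end{equation}
In particular $\nm{b}=O(\Lambda\nm{d})$, and so
\[
\nm{E}\le\beta\,\nm{R}\,\nm{b}=O\big(\Lambda^{-2}\cdot\Lambda\eps\cdot\Lambda\nm{d}\big)=O(\eps\nm{d}).
\]
It follows that $\nm{d}=O(\nm{g})=O(|F_1|+\eps\nm{d})$. For large $t$ the last term can be moved to the left. The encoder is nontrivial, so $0<\nm{d}=O(|F_1|)$. This proves the first half of Eq.~\eqref{eq:result}. For the second half, $\psi_2-\kappa\psi_1$ is orthogonal to $\psi_1$, so Eq.~\eqref{eq:decoder} yields
\[
F_2(h)-\kappa\eps F_1(h)=\beta\Lambda\eps\,\av{(\psi_2-\kappa\psi_1)\,b_h}=O(\eps\delta\nm{d}).
\]
This proves (i).

\medskip
\emph{Step 4: equilibrium.} If $K=K^*$, then $\nm{R}=\Lambda\eps$. Using $RK=R^2$, $R\phi_1=0$ and Eq.~\eqref{eq:linear}, we find
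\begin{equation}
E_h=\beta Rb_h=\beta RKg_h+o(\nm{g})=\beta R^2E_h+o(\nm{g}).
\label{eq:equilibrium}
\end{equation}
By Eq.~\eqref{eq:gain}, $\beta_1\nm{R}^2\le\eps^2<1$. Hence $\nm{E}=o(\nm{g})$, and Eq.~\eqref{eq:loop} gives (ii).

Finally, the second variation of $\LL$ at a trivial encoder is a sum, over the letters, of positive multiples of the form~\eqref{eq:test}. It first degenerates at $\beta=\nm{K}^{-2}$, along the solutions of $u=\beta KK^*u$. Put $d=g=u$ and $b=K^*u$, and define $F_n$ and $E$ from $b$ as before. Then Eq.~\eqref{eq:loop} holds, and Eq.~\eqref{eq:linear} holds with zero error. Step 3 applies unchanged, and in equilibrium Eq.~\eqref{eq:equilibrium} forces $E=0$. This proves (iii). \hfill$\square$

\medskip
The correction in Eq.~\eqref{eq:result} is indeed due to the second eigenfunction. Applying the bound of Step 3 to the part of $R$ beyond $\phi_2$ gives $\nm{E-F_2\phi_2}=O(e^{(\gamma-\lambda_1)t})|F_1|$ for each $\gamma>\operatorname{Re}\lambda_3$.

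\section{Conclusion}

The information bottleneck learns the slowest mode first because, at the first transition, the gain $\beta$ is too small to sustain any faster mode on its own. Beyond the IB equation and the spectral expansion, the proof needs one test encoder and elementary bounds on the logarithm. It does not solve for the encoder, locate $\beta_1$, or determine the order of the transition. It would be interesting to know whether a similar count explains the later transitions, where Ref.~\cite{schmitt} finds numerically that the modes enter one at a time.

\appendix

\section{The self-consistency equation}
\label{app:ib}

For completeness we recall the variational argument of Ref.~\cite{tishby}. Every encoder $q$ on the letters used by $p^*$ satisfies
\[
\LL[q]\le\sum_h\Big\langle q(h|\cdot)\Big[\log\frac{q(h|\cdot)}{p^*(h)}-\beta P\log s_h\Big]\Big\rangle .
\]
Indeed, the right side exceeds the left by $D_{\rm KL}(q_H\Vert p^*_H)+\beta\sum_hq(h)D_{\rm KL}(q_{Y|h}\Vert p^*_{Y|h})$. This excess vanishes at $q=p^*$, so $p^*$ also minimizes the right side. For almost every $x$, the unique minimizer is the Gibbs distribution
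\[
p^*(h|x)\propto p^*(h)\exp[\beta(P\log s_h)(x)].
\]
Dividing by the same expression for the letter $0$ gives $a_h=\beta Pb_h$. All terms are finite: under (C) because $|\log s_h|\le2\max_k|b_k|\in L^2$, and under (B) because $s_h=1+O(\Lambda)$ for any encoder.

\section{Limitations of the literal statement}
\label{app:limits}

\subsection{The gap does not suppress the bare coefficient}

Reference~\cite{schmitt} writes the correction as $f_2\approx f_1e^{-\Gamma t}$. Dividing Eq.~\eqref{eq:result} by $\beta\Lambda\eps$ gives instead $f_2=\kappa f_1+O(\delta)|f_1|$. Out of equilibrium, $\kappa$ need not vanish. The rate matrix
\[
\begin{pmatrix}-2&2&0\\1&-2&1\\1&0&-1\end{pmatrix}
\]
has a uniform steady state and left eigenvectors $\psi_1=(0,1,-1)$ and $\psi_2=(1,-2,1)$, with eigenvalues $-2$ and $-3$. Case (B) applies, and for a binary alphabet $f_2/f_1\to\kappa=-3/2$ as $t\to\infty$.

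\subsection{A discontinuous transition can spoil exactness}

Take four states with uniform $\rho_0$, and let $\phi_1$ be proportional to $v=(-3,-3,1,5)$. Complete $1,\phi_1$ to an orthonormal basis with $\phi_2,\phi_3$, neither of them parallel to $w=(1,-1,0,0)$. Choose $\lambda_1>\lambda_2>\lambda_3$ close to $-1$. The symmetric matrix with these spectral data has off-diagonal entries close to $1/4$, so it generates an equilibrium chain. We show that at every lag, $\nm{E}$ stays bounded away from zero as $\beta\downarrow\beta_1$, while $F_1$ stays bounded.

The transition precedes the linear instability, by a cubic test like the one used for rate-distortion problems in Ref.~\cite{zou}. Take two letters with probabilities $(1/3,2/3)$ and densities $1+2\eta v$ and $1-\eta v$. At $\beta=\Lambda^{-2}$ the loss is $-\frac13(1-\Lambda)\av{v^3}\eta^3$ up to terms of order $\eta^4$. Since $\av{v^3}=18$, it is negative for small $\eta>0$. Hence $\beta_1\Lambda^2<1$.

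All transition probabilities are positive, so $b_h$, $a_h$ and $\log r_h$ stay bounded as $\beta\downarrow\beta_1$. Consider any subsequence along which the set of letters is fixed and the $p^*(h)$ and $r_h$ converge. The limits $r_h$ are not all equal. Otherwise they would all equal $1$, and we would have
\[
2\LL\ge\big(1-\beta_1\Lambda^2-o(1)\big)\sum_hp^*(h)\nm{r_h-1}^2\ge0,
\]
contrary to $\beta>\beta_1$.

Suppose that $E=0$ in the limit. By Eq.~\eqref{eq:loop}, both $a_h$ and $b_h$ are then affine in $v$. Since $\sum_hp^*(h)r_h=\sum_hp^*(h)s_h=1$, both $r_h$ and $s_h$ are functions of $v$. Thus $r_h$ is orthogonal to $w$ and $Pw$, which span the same plane as $\phi_2,\phi_3$. It follows that $r_h=1+m_hv$ and $s_h=1+\Lambda m_hv$ for some numbers $m_h$.

Pick $h$ with $m_h\ne m_0$. As $a_h$ is affine on the equally spaced values $-3,1,5$, the quantity
\[
\frac{(1-3m)(1+5m)}{(1+m)^2}=1-\frac{16m^2}{(1+m)^2}
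\]
is the same for $m=m_h$ and $m=m_0$. This gives $m_h+m_0+2m_hm_0=0$. The same reasoning for $b_h$ gives $m_h+m_0+2\Lambda m_hm_0=0$. Together they force $m_h=m_0=0$, a contradiction.

\subsection{Rare excursions can beat the slowest mode}

This example uses the slow decay of entropy in the $M/M/\infty$ queue~\cite{chafai}. Let $X=(S,Z)$ and $Y=(S',Z')$, with independent components. The spin $S=\pm1$ flips at rate $3/8$. The queue $Z$ jumps from $n$ to $n+1$ at rate $1$ and to $n-1$ at rate $n$. It is reversible, with steady state $\pi_n=e^{-1}/n!$ and eigenvalues $0,-1,-2,\dots$. The joint spectrum is $0,-3/4,-1,-7/4,\dots$, so $\phi_1=S$ and $\Lambda^{-2}=e^{3t/2}$.

Let $H$ indicate the event $Z=n$. As $n\to\infty$, $I(X;H)\sim\pi_n\,n\log n$. Given this event, $Z'$ has mean $m\sim ne^{-t}$. Any law with mean $m$ has divergence at least $\sup_\theta(\theta m-e^\theta+1)=m\log m-m+1$ from $\pi$. Hence $I(Y;H)\ge\pi_n(m\log m-m+1)$, and $\beta_1\le e^{t}<\Lambda^{-2}$.

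The binary symmetric channel satisfies $I(W;S')\le\Lambda^2I(W;S)$ for every Markov chain $W-S-S'$~\cite{ag,agkn}. For any encoder, therefore,
\[
I(H;S'|Z')=I(H,Z';S')\le\Lambda^2I(H,Z';S)\le\Lambda^2I(H,Z;S)=\Lambda^2I(H;S|Z).
\]
The chain rule now gives
\[
\LL\ge\big[I(H;Z)-\beta I(H;Z')\big]+(1-\beta\Lambda^2)\,I(H;S|Z).
\]
The bracket is the loss of the same encoder averaged over $S$. For $\beta_1<\beta<\Lambda^{-2}$, every optimal encoder thus has $I(H;S|Z)=0$. It is nontrivial, yet it does not depend on $\phi_1$.

\begin{thebibliography}{99}
\bibitem{schmitt} M.~S. Schmitt, M. Koch-Janusz, M. Fruchart, D.~S. Seara, M. Rust, and V. Vitelli, Information theory for dimensionality reduction in dynamical systems, arXiv:2312.06608.
\bibitem{tishby} N. Tishby, F.~C. Pereira, and W. Bialek, The information bottleneck method, Proc.\ 37th Allerton Conference (1999), arXiv:physics/0004057.
\bibitem{gedeon} T. Gedeon, A.~E. Parker, and A.~G. Dimitrov, The mathematical structure of information bottleneck methods, Entropy \textbf{14}, 456 (2012).
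\bibitem{wu} T. Wu, I. Fischer, I.~L. Chuang, and M. Tegmark, Learnability for the information bottleneck, arXiv:1907.07331.
\bibitem{piran} Z. Piran, R. Shwartz-Ziv, and N. Tishby, The dual information bottleneck, arXiv:2006.04641, Appendix A.3.
\bibitem{agkn} V. Anantharam, A. Gohari, S. Kamath, and C. Nair, On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover, arXiv:1304.6133.
\bibitem{ns} V. Ngampruetikorn and D.~J. Schwab, Perturbation theory for the information bottleneck, NeurIPS (2021), arXiv:2105.13977.
\bibitem{gordon} A. Gordon, A. Banerjee, M. Koch-Janusz, and Z. Ringel, Relevance in the renormalization group and in information theory, Phys.\ Rev.\ Lett.\ \textbf{126}, 240601 (2021).
\bibitem{engel} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations} (Springer, 2000).
\bibitem{zou} J. Zou, T. Shan, L. Fan, J. Gao, and J. Wang, The first phase transition in rate-distortion theory with Bregman losses: support bifurcation near zero rate, arXiv:2612.40972.
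\bibitem{chafai} D. Chafa\"{\i}, Binomial-Poisson entropic inequalities and the $M/M/\infty$ queue, ESAIM Probab.\ Stat.\ \textbf{10}, 317 (2006).
\bibitem{ag} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann.\ Probab.\ \textbf{4}, 925 (1976).
\end{thebibliography}

\end{document}
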